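# A short proof of coverage for group-weighted conformal prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-weighted conformal prediction (GWCP) builds prediction sets for a population made up of $K$ groups, using calibration data in which those groups may appear in the wrong proportions. Bhattacharyya and Barber showed that its coverage is at least $1-\alpha-\max_{k:n_k>0}q_k/n_k$, where $q_k$ is the test probability of group $k$ and $n_k$ is its calibration sample size. Their proof swaps auxiliary observations into the sample, bounds the resulting movement of a quantile, and handles unobserved groups by a separate reduction. In this paper, we prove the full theorem without any of these steps. The argument rests on one fact: moving a point to the front of a sorted list leaves the quantile unchanged if that point was already ahead of it. The same few lines show that the largest weight in the bound can be replaced by the expected weight of the point that sets the threshold.

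## 1 Introduction

Conformal prediction turns a fitted model into a prediction set for a response $Y\in\mathcal Y$ given features $X\in\mathcal X$. Its coverage guarantee holds for every data distribution, provided that the calibration and test points are exchangeable (Vovk et al., 2005). When the feature distribution shifts between calibration and testing, validity can be restored by reweighting (Tibshirani et al., 2019), although the required weights are rarely known exactly.

Bhattacharyya and Barber (2024) study shifts that only alter the proportions of finitely many groups, as happens under stratified sampling. Their method, GWCP, divides the test probability $q_k$ of group $k$ equally among its $n_k$ calibration points. Their main theorem says that the resulting weighted quantile undercovers by at most the largest of the weights $q_k/n_k$. Thus the method can be accurate even when no single group is well estimated.

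Our contribution is a simpler proof of this theorem. We sort the calibration scores and call the point that sets the threshold the *pivot*. We then show that a test point from the group of calibration point $i$ is at least as likely to be covered as $i$ is to precede the pivot. The points preceding the pivot have total weight at least $1-\alpha$ minus the weight of the pivot, and the theorem follows by summing over $i$. Tied scores and unobserved groups are both allowed.

**Outline of paper.** Section 2 reviews earlier work, and Section 3 defines the model and the method. The proof is in Section 4, together with a comparison to the existing one. Section 5 treats random group sizes, and Section 6 offers some closing remarks.

## 2 Background: weighted quantiles and leave-one-out arguments

**Conformal prediction with weights.** Split conformal prediction starts from a score function $s:\mathcal X\times\mathcal Y\to\mathbb R$ fitted on separate data, and keeps each $y$ whose score is at most a quantile of the calibration scores. Tibshirani et al. (2019) weight this quantile by the test-to-training likelihood ratio. Lei and Candès (2021) bound the cost of estimating that ratio by half its $L^1$ error, which is of order $\sqrt{K/n}$ for $K$ balanced groups and $n$ observations. The GWCP theorem gives a loss of order $1/n$ when the group sizes are comparable.

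More recently, Bhattacharyya, Ding and Barber (2026, Theorem 1) established the same bound for groups defined by the response, by adapting the original argument. These are the two proofs that we know of.

**Leave-one-out arguments.** Our main device is borrowed from multiple testing. A standard analysis of the Benjamini–Hochberg procedure sets one $p$-value to zero. The modified number of rejections no longer depends on that $p$-value, yet equals the original number whenever that hypothesis is rejected. See Ferreira and Zwinderman (2006) for this style of proof, and Lim (2026, Lemma 66) for a recent statement of the identity. We apply the device to a weighted quantile.

The principle that out-of-sample error is controlled by the few points that determine a fit is also familiar. It appears in leave-one-out bounds for support vector machines (Vapnik, 1998) and in conformal methods based on quantile regression (Gibbs et al., 2023). No result from these works is needed below.

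## 3 Problem setting: calibration data from several groups

Write $X=(X^0,X^1)$, where $X^0\in[K]=\{1,\dots,K\}$ is the group label. Within group $k$, the pair $(X^1,Y)$ has an arbitrary distribution $\Pi_k$. The test point $(X_{n+1},Y_{n+1})$ is independent of the $n\ge1$ calibration points and falls in group $k$ with known probability $q_k$. There are two models for the calibration data.

- **Fixed group sizes.** The labels $X_1^0,\dots,X_n^0$ are deterministic, and the pairs $(X_i^1,Y_i)\sim\Pi_{X_i^0}$ are independent.
- **Covariate shift.** The calibration points are i.i.d., each falling in group $k$ with probability $p_k$.

In both, $n_k\ge0$ counts the calibration points in group $k$. The score function $s$ and the level $\alpha\in(0,1)$ are fixed throughout.

### 3.1 The GWCP method

Calibration point $i$ has score $s_i=s(X_i,Y_i)$ and weight $w_i=q_k/n_k$, where $k=X_i^0$. The GWCP prediction set is

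$$
\widehat C_n(x)=\{y\in\mathcal Y:s(x,y)\le\widehat q\},\qquad
\widehat q=\inf\Big\{t\in\mathbb R:\sum_{i=1}^n w_i\mathbf 1\{s_i\le t\}\ge1-\alpha\Big\},
\tag{1}
$$

with $\inf\emptyset=+\infty$. The original definition also places mass $q_k$ at $+\infty$ for each unobserved group. This mass is not counted at any finite $t$, so the two definitions agree.

To compute $\widehat q$, list the calibration points in increasing order of score, breaking ties by index, and add up their weights along the list. The **pivot** $J$ is the first point at which the running total reaches $1-\alpha$. Then $\widehat q=s_J$, because the sum in (1) includes only points preceding $J$ when $t<s_J$, and includes $J$ and all its predecessors when $t=s_J$.

Let $W=w_J$ be the weight of the pivot. If the total never reaches $1-\alpha$, there is no pivot and $\widehat q=+\infty$; in that case set $W=0$.

## 4 GWCP with fixed group sizes

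### 4.1 Theoretical guarantee

The outer inequality below is Theorem 4.1 of Bhattacharyya and Barber (2024). The intermediate bound is a by-product of our proof.

**Theorem 4.1 (Fixed group sizes).** *For any fixed group sizes $n_1,\dots,n_K\ge0$ and any distributions $\Pi_1,\dots,\Pi_K$, the prediction set (1) satisfies*

$$
\mathbb P\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\ \ge\ 1-\alpha-\mathbb E[W]\ \ge\ 1-\alpha-\max_{k:n_k>0}\{q_k/n_k\}.
$$

*Proof.* If $\sum_i w_i<1-\alpha$, then $\widehat q=+\infty$ and coverage is certain, so assume that the pivot exists.

Let $\tau_i$ be the threshold (1) computed with $s_i$ replaced by $-\infty$. Then $\tau_i$ is independent of $s_i$, and $\tau_i\le\widehat q$ since lowering a score cannot raise the threshold. The replacement moves $i$ to the front of the sorted list. If $i$ precedes $J$, this does not change the set of points preceding $J$, so $J$ is still the pivot and $\tau_i=s_J\ge s_i$. Writing $F_i$ for the distribution function of $s_i$, with $F_i(-\infty)=0$, we obtain

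$$
\mathbb E[F_i(\widehat q)]\ \ge\ \mathbb E[F_i(\tau_i)]\ =\ \mathbb P\{s_i\le\tau_i\}\ \ge\ \mathbb P\{i\text{ precedes }J\}.
\tag{2}
$$

The weights in each observed group $k$ sum to $q_k$, so the distribution function of the test score is at least $\sum_i w_iF_i$. The test score is independent of $\widehat q$, and hence

$$
\mathbb P\{Y_{n+1}\in\widehat C_n(X_{n+1})\}
\ \ge\ \sum_{i=1}^n w_i\,\mathbb E[F_i(\widehat q)]
\ \ge\ \mathbb E\Big[\sum_{i\text{ precedes }J}w_i\Big]
\ \ge\ 1-\alpha-\mathbb E[w_J],
$$

by (2) and the definition of the pivot. Finally, $W\le\max_i w_i=\max_{k:n_k>0}\{q_k/n_k\}$. $\square$

### 4.2 Comparison to the existing proof

The argument of Bhattacharyya and Barber (2024), which Bhattacharyya et al. (2026) follow, has five steps.

1. Draw an auxiliary observation from each group, and form $n$ modified empirical distributions by substituting it for each calibration point of that group in turn.
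2. Use exchangeability within the enlarged groups to swap the auxiliary and calibration points.
3. Bound the total variation distance between each modified distribution and the original, and deduce an inequality between their quantiles at two different levels.
4. Apply a weighted quantile inequality (Harrison, 2012, Lemma A.1) at the lower level.
5. If some groups are unobserved, condition the test distribution on the observed groups, renormalize the weights, rescale the level, and invoke steps 1–4 for the new problem.

We keep their idea of splitting the coverage probability into one term per calibration point, and our final count of weight plays the role of step 4.

Steps 1–3 are replaced by the single line (2). Substituting a random observation can move the threshold, which is why step 3 is needed. Substituting $-\infty$ does not move it at all on the event that we use. There is consequently no perturbation to estimate, no second quantile level, and no auxiliary data. Step 5 also disappears, because our proof never requires the weights to sum to one.

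## 5 GWCP under covariate shift

As in the original paper, the guarantee for random group sizes follows by conditioning. We include it to recover Theorem 5.1 of Bhattacharyya and Barber (2024), whose second bound has the constant $4$ in place of our $3$.

**Theorem 5.1 (Random group sizes).** *In the covariate shift model, the prediction set (1) satisfies*

$$
\mathbb P\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\ge1-\alpha-\mathbb E\Big[\max_{k:n_k>0}\{q_k/n_k\}\Big].
$$

*When every $p_k$ is at least $8\log(n)/n$, the right-hand side is at least $1-\alpha-3n^{-1}\max_k\{q_k/p_k\}$.*

Appendix A.1 contains the short calculation.

## 6 Discussion

The coverage loss of GWCP can be charged to a single calibration point, the one that sets the threshold. A small group therefore enters the bound $\mathbb E[W]$ only to the extent that it supplies the pivot. Appendix A.2 gives two consequences.

The proof uses the groups only to know that the calibration scores are independent and that the test score has distribution function at least $\sum_i w_iF_i$. It applies to any fixed nonnegative weights with these properties. In particular, conditioning on the group labels gives the macro-coverage theorem of Bhattacharyya et al. (2026). It would be interesting to find an equally short argument for overlapping groups, where the threshold varies with the features and there is no single sorted list.

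## Appendix A: Additional results

### A.1 Additional proofs

*Proof of Theorem 5.1.* Given the calibration labels, the data follow the model with fixed group sizes. The first claim follows by applying Theorem 4.1 conditionally and averaging.

For the second, let $M=\max_k\{q_k/p_k\}$, so that $M\ge1$. We may take $n\ge2$, since the claim is immediate for $n=1$; then every $p_k$ is positive. An observed group has $q_k/n_k\le2M/n$ if $n_k>np_k/2$, and $q_k/n_k\le q_k$ in any case. Therefore

$$
\max_{k:n_k>0}\{q_k/n_k\}\le\frac{2M}{n}+\sum_{k=1}^K q_k\mathbf 1\{n_k\le np_k/2\}.
$$

Like the original proof, we finish with the Chernoff bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5). Since $np_k\ge8\log n$, each indicator has expectation at most $1/n$. The expected maximum is thus at most $(2M+1)/n\le3M/n$. $\square$

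### A.2 Does the smallest group always matter?

Bhattacharyya and Barber (2024, Section 4.2 and Appendix A.2) show that the smallest group governs the loss in the worst case, and suggest that an average group size is more relevant in typical problems. The pivot bound supports this suggestion in two ways.

First, take $q_k\equiv1/K<1-\alpha$, with $n_1=1$ and $n_2=\dots=n_K=m$, and suppose that scores from group 1 always lie below all the others. The pivot is then never in group 1. Theorem 4.1 bounds the loss by $\mathbb E[W]=1/(Km)$, whereas the largest weight is $1/K$.

Second, with no assumption on the scores, a heavy point can be the pivot for only a short range of levels.

**Corollary A.1.** *For fixed group sizes, let $c(\alpha)$ be the coverage probability of (1) at level $\alpha$. Then*

$$
\int_0^1\max\{1-\alpha-c(\alpha),\,0\}\,\mathrm d\alpha\ \le\ \sum_{k:n_k>0}\frac{q_k^2}{n_k}.
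$$

*Proof.* For any realization of the scores, point $i$ is the pivot for an interval of levels $\alpha$ of length $w_i$. Hence $\int_0^1W\,\mathrm d\alpha=\sum_i w_i^2=\sum_{k:n_k>0}q_k^2/n_k$. Now integrate the first bound of Theorem 4.1 and apply Tonelli's theorem. $\square$

When $q_k\equiv1/K$ and all groups are observed, the right-hand side equals $1/(K\bar n)$, where $\bar n$ is the harmonic mean of the group sizes.
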